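# Sparse Gaussian Processes with Unpulled Inducing Points: Sharp Worst-Case Rates for Posterior Variances

Claude

*Autonomous unpublished manuscript*

## In a nutshell

The BKB algorithm of Calandriello et al. [1] takes its inducing points from the arms it has already pulled. With Õ(d_eff/ε²) of them, it matches the posterior variance of every arm to relative error ε. We ask whether arms that were never pulled would make better inducing points.

They do. In the worst case over kernels on finite arm sets, **Θ(d_eff/ε²) pulled arms are needed, but only Θ(d_eff/ε) arbitrary arms**. More generally, we find the worst-case size, up to universal constants, under any bound on the effective dimension as a function of the regularization. If it is at most Dτ^{−γ} at regularization τλ, with 0 < γ ≤ 1, then pulled arms, arbitrary arms and arbitrary linear features need respectively

$$D\varepsilon^{-2\gamma},\qquad D\varepsilon^{-2\gamma/(1+\gamma)},\qquad D\varepsilon^{-\gamma}.$$

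A greedy algorithm attains the middle rate up to a logarithm. In particular, it computes all ridge leverage scores of t points to a factor 1 ± ε from Õ(t·d_eff/ε) kernel evaluations, which is worst-case optimal up to logarithms. The gains concern small ε, and the lower bounds are not claimed for any one fixed kernel.

## 1. Gaussian process optimization with sparse GPs

An *instance* consists of a finite set 𝒜 of A arms, a kernel k with RKHS ℋ, a parameter λ > 0, and pulled arms x₁,…,x_t ∈ 𝒜, possibly with repetitions. Put

$$\phi(x)=\mathrm k(x,\cdot)/\sqrt\lambda,\qquad \phi_i=\phi(x_i),\qquad C=\sum_{i\le t}\phi_i\phi_i^\top,\qquad M=I+C .$$

We write ‖v‖²_B = vᵀBv. In the normalization of [1], the posterior covariance and the variance used by GP-UCB [2] are

$$\Gamma(x,x')=\phi(x)^\top M^{-1}\phi(x'),\qquad \sigma^2(x)=\Gamma(x,x).$$

The numbers σ²(x_i) are the ridge leverage scores of the kernel matrix K_t.

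Let V ⊂ ℋ be a subspace with orthogonal projector P. Put Q = I − P and M̃ = I + PCP. The associated sparse GP has

$$\widetilde\Gamma(x,x')=\phi(x)^\top \widetilde M^{-1}\phi(x'),\qquad \widetilde\sigma^2(x)=\widetilde\Gamma(x,x),\qquad \widetilde\mu(x)=\phi(x)^\top\widetilde M^{-1}P\sum_i\phi_iy_i .$$

A dictionary 𝒮 ⊂ 𝒜 gives V = span φ(𝒮). By the Woodbury identity, these are then the DTC formulas [3] used by BKB, which are also the predictions of the variational sparse GP [4].

Call V, or 𝒮, **ε-accurate** if |σ̃²(x) − σ²(x)| ≤ εσ²(x) for every x ∈ 𝒜. Three families of subspaces are in common use:

- spans of **pulled arms** [1, 3];
- spans of **arbitrary arms**, or pseudo-inputs [5];
- **arbitrary subspaces**, or inter-domain features [6].

**Problem:** how large must an ε-accurate V be in each family?

## 2. Complexity at every scale

For τ > 0 let

$$d(\tau)=\operatorname{Tr}\,C(C+\tau I)^{-1}=\operatorname{Tr}\,K_t(K_t+\tau\lambda I)^{-1},\qquad d_{\rm eff}=d(1)=\sum_i\sigma^2(x_i).$$

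The function d(τ) is nonincreasing and τd(τ) is nondecreasing. An **envelope** is any Δ: (0,1] → [2,∞) with these two properties. Envelopes are continuous and satisfy

$$\Delta(\tau)\ge\Delta(\nu)\min\{1,\nu/\tau\}\qquad\text{for }\tau,\nu\in(0,1].\tag{1}$$

An instance *obeys* Δ if d(τ) ≤ Δ(τ) on (0,1]. Obeying D/τ is the same as having d_eff ≤ D. In informal rates we take d_eff ≥ 1.

The **residual** of V is ρ(V) = ‖QCQ‖ = ‖C^{1/2}QC^{1/2}‖. It is the spectral error of the Nyström approximation of K_t, divided by λ, and it cannot increase when V grows. We use two known results.

**Fact A.** Some O(1 + d(τ)) pulled arms have ρ ≤ τ.

This follows from the sparsification theorem of [7]: for any matrix B, j ≥ 1 and η ∈ (0,½), there is a diagonal Π with O(j/η²) nonzero entries such that ‖BᵀΠ²B − BᵀB‖ ≤ η(‖B‖² + ‖B‖²_F/j). Take rows (C+τI)^{−1/2}φ_i, j = max{1, d(τ)} and η = ¼. Any g orthogonal to the selected φ_i then satisfies gᵀCg ≤ ½gᵀ(C+τI)g, so ρ ≤ τ.

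**Fact B** [8, Theorem 7]. For δ < 1/32, with probability 1 − δ, recursive leverage score sampling finds at most s = O((1 + d(τ)) log(A/δ)) pulled arms with ρ ≤ τ. It uses O(ts) kernel evaluations and O(ts²) time.

## 3. Sample-and-Patch

A dictionary with residual τ has variance error O(√τ). We will show that a single term accounts for all of this error except O(τ). The algorithm estimates that term for every arm, then adds the arms where it is large.

Let 𝒮₀ be a base dictionary, with operators P₀, Q₀ and M̃₀. Define

$$r_0(x)=Q_0\phi(x),\qquad \zeta(x)=\widetilde M_0^{-1/2}P_0\phi(x),\qquad \zeta_i=\zeta(x_i),\qquad Z=\sum_i\zeta_i\phi_i^\top .$$

For the current dictionary 𝒮, write r(x) = Qφ(x).

> **Input:** ε ∈ (0,1), δ ∈ (0,1/32), and τ ∈ (0,θ], where θ = ε/13. Put L = 3 log(2A/δ).
>
> 1. Get 𝒮₀ from Fact B and set 𝒮 ← 𝒮₀.
> 2. Draw independent q_i ∼ Bernoulli(p_i), where
> $$p_i=\min\Big\{1,\;L\Big(\frac{\tau\|\zeta_i\|^2}{\theta^2}+\frac{\|r_0(x_i)\|^2}{\tau}\Big)\Big\}.$$
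> 3. For every arm x, set $z(x)\leftarrow\sum_{i:\,q_i=1}\zeta_i\langle\phi_i,r_0(x)\rangle/p_i$.
> 4. **While** some x ∈ 𝒜 has r(x) ≠ 0 and ‖z(x)‖ > 2θ‖r₀(x)‖:
>    - set u ← r(x)/‖r(x)‖ and add x to 𝒮;
>    - for every arm x′, set z(x′) ← z(x′) − ⟨u, φ(x′)⟩Zu.
> 5. **Return** 𝒮.

The output is an ordinary unweighted dictionary, to be used in the unmodified DTC formulas.

## 4. Main result: unpulled arms give smaller dictionaries

Consider the least dimension of an ε-accurate V in each of the three families. Let m_pull, m_arm and m_feat be its suprema over all instances that obey Δ.

**Theorem 1 (three rates).** Let Δ be an envelope and 0 < ε ≤ 1/16. Let τ⋆ ∈ [ε², ε] be the unique solution of Δ(τ) = τΔ(1)/ε². Then, with universal constants,

$$m_{\rm pull}=\Theta\big(\Delta(\varepsilon^2)\big),\qquad m_{\rm arm}=\Theta\big(\Delta(\tau_\star)\big),\qquad m_{\rm feat}=\Theta\big(\Delta(\varepsilon)\big).$$

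The solution τ⋆ exists because Δ(ε²) ≥ Δ(1) and Δ(ε) ≤ Δ(1)/ε. For Δ(τ) = Dτ^{−γ} it equals ε^{2/(1+γ)}, and the three rates are polynomially separated whenever 0 < γ < 1.

**Theorem 2 (algorithm).** On any instance, put m = (1 + d(τ) + τd_eff/ε²) log(A/δ). With probability at least 1 − 3δ, Sample-and-Patch returns O(m) arms such that

$$|\widetilde\Gamma(x,x')-\Gamma(x,x')|\le\varepsilon\,\sigma(x)\sigma(x')\qquad\text{for all }x,x'\in\mathcal A,$$

using O((A+t)m) kernel evaluations and O((A+t)m²) time. The choice τ = ε/13 gives m = Õ(1 + d_eff/ε). If the instance obeys Δ, the choice τ = τ⋆/13 gives m = Õ(Δ(τ⋆)).

**Theorem 3 (limits when every arm is pulled once).** Let 0 < ε ≤ 1/16.

(a) There is such an instance with d_eff ≤ 2 on which, for every q̄, any random dictionary that contains each arm x with probability at most q̄σ²(x) is ε-accurate with probability O(q̄ε²).

(b) Let D ≥ 2 and t ≥ D/ε. Suppose an algorithm sees the kernel only through its entries. Suppose also that, on every such instance with t arms and d_eff ≤ D, it estimates all σ²(x_i) to a factor 1 ± ε with probability at least 2/3. Then it makes Ω(tD/ε) kernel evaluations in expectation on one of them.

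Part (a) shows that the oversampling q̄ ∝ 1/ε² in [1] is inherent to posterior variance sampling. Part (b) shows that the kernel cost of Theorem 2 is optimal up to logarithms when only d_eff is bounded.

| Method | Inducing points | Size | Relative variance error |
|---|---|---|---|
| BKB [1] | pulled arms | Õ(d_eff/ε²) | ε |
| Recursive sampling [8] | pulled arms | Õ(d_eff/ε) | O(√ε), by (5) below |
| Best possible in the worst case | pulled arms | Θ(d_eff/ε²) | ε |
| **Sample-and-Patch** | any arms | Õ(d_eff/ε) | ε |

**Leverage score sampling.** The 1/ε² dependence in [1] also appears in SQUEAK [9]. To our knowledge, it is the best known for relative variance error with arbitrary kernels. Musco and Musco [8] obtain residual ε from Õ(d_eff/ε) points, and Vakili et al. [10] bound σ̃²/σ² in terms of the residual. Lemma 6 shows that residual ν can leave variance error Ω(√ν), so a residual bound alone cannot give Theorem 2.

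**Variational inference.** Burt et al. [11] bound the KL divergence for inducing points and for eigenvector features. Xun [12] splits the optimal divergence into a spectral and a directional term. Their criterion concerns the whole posterior, while ours concerns its variances.

**Borrowed ideas.** Treating a low-rank part exactly and sampling the rest turns 1/ε² into 1/ε for trace estimation in Hutch++ [13], and step 3 follows that idea. Refining a coarse column set adaptively or greedily is classical [14, 15]. Fernandez et al. [16] prove a bound of the same order as Theorem 3(b) for ridge regression coefficients.

In Theorem 1, the rate for m_feat is elementary and the upper bound on m_pull follows quickly from Fact A. The main contributions are both bounds on m_arm, the lower bound on m_pull, and the algorithm.

## 5. A single term spoils the variance

Fix V and an arm x, and write φ = φ(x) and σ = σ(x). Define

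$$r=Q\phi,\qquad b=\widetilde M^{-1}P\phi\in V,\qquad a=M^{-1}\phi-b,\qquad w=Ma=\phi-Mb .$$

Primes denote the same objects at x′.

**Lemma 4.** If ρ(V) ≤ τ, then w ⊥ V and

$$\sigma^2=\|b\|_M^2+\|a\|_M^2,\qquad \|w\|^2\le(1+\tau)\|a\|_M^2,\tag{2}$$

$$\|r\|^2\le(1+\tau)\sigma^2,\qquad \|a\|_C^2\le\tau\sigma^2,\tag{3}$$

$$\big|\widetilde\Gamma(x,x')-\Gamma(x,x')-r^\top Cb'-r'^\top Cb\big|\le\tau\sigma\sigma'.\tag{4}$$

*Proof.* Since b ∈ V, we have PMb = M̃b = Pφ. Hence Pw = 0, which is the usual Galerkin orthogonality, and w = r − QCb. In particular a is M-orthogonal to V. Using also M̃⁻¹φ = b + r, we get

$$\Gamma(x,x')=b^\top Mb'+a^\top Ma',\qquad \widetilde\Gamma(x,x')=b^\top Mb'+r^\top r'.$$

This gives the identity in (2).

Next, ‖M^{1/2}QM^{1/2}‖ = ‖QMQ‖ ≤ 1 + τ, so Q ⪯ (1+τ)M⁻¹. Applying this to w and to φ bounds ‖w‖ and ‖r‖. Since CM⁻¹ = I − M⁻¹,

$$\|a\|_C^2=w^\top CM^{-2}w\le w^\top CM^{-1}w=\|w\|^2-\|a\|_M^2\le\tau\|a\|_M^2 ,$$

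which completes (3).

Finally, aᵀMa′ = wᵀw′ − wᵀCM⁻¹w′. Expanding wᵀw′ gives

$$\widetilde\Gamma(x,x')-\Gamma(x,x')=r^\top Cb'+r'^\top Cb-(QCb)^\top(QCb')+w^\top CM^{-1}w'.$$

We have ‖QCb‖ ≤ ‖QC^{1/2}‖‖b‖_C ≤ √τ‖b‖_M. So the last two terms together have absolute value at most τ(‖b‖_M‖b′‖_M + ‖a‖_M‖a′‖_M). By Cauchy–Schwarz and (2), this is at most τσσ′. ∎

Since ‖r‖_C ≤ √τ‖r‖ and ‖b′‖_C ≤ σ′, for τ ≤ ¼ we obtain

$$|\widetilde\Gamma(x,x')-\Gamma(x,x')|\le\big(2\sqrt{\tau(1+\tau)}+\tau\big)\sigma\sigma'\le3\sqrt\tau\,\sigma\sigma'.\tag{5}$$

The square root comes only from the cross term rᵀCb′ and its mirror image. Both r and b′ change when the dictionary grows. The next lemma shows that b′ can be frozen at its value for the base dictionary.

**Lemma 5.** Let V₀ = span φ(𝒮₀) have ρ(V₀) ≤ τ ≤ ¼. Then every V ⊃ V₀ satisfies

$$|\widetilde\Gamma(x,x')-\Gamma(x,x')|\le\|Zr\|\sigma'+\|Zr'\|\sigma+6\tau\sigma\sigma'.\tag{6}$$

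Moreover,

$$\sum_i\|\zeta_i\|^2\le d_{\rm eff},\qquad \|ZQ_0\|_F^2\le\tau d_{\rm eff},\qquad \sum_i\|r_0(x_i)\|^2\le2\tau d(\tau).\tag{7}$$

*Proof.* Lemma 4 applies to both V and V₀; we mark the objects of V₀ by a subscript 0. Since b′ − b₀′ = a₀′ − a′, (3) gives ‖b′ − b₀′‖_C ≤ 2√τσ′. Therefore

$$|r^\top C(b'-b_0')|\le2\tau\sqrt{1+\tau}\,\sigma\sigma'.$$

Also rᵀCb₀′ = ⟨ζ(x′), Zr⟩, and ‖ζ(x′)‖ = ‖b₀′‖_M ≤ σ′. Insert these facts and their mirror images in (4). As 1 + 4√(1+τ) ≤ 6, we get (6).

Summing ‖ζ_i‖² ≤ σ²(x_i) gives the first bound in (7). The operator ZQ₀ is the product of the matrix with columns ζ_i and the matrix with rows (Q₀φ_i)ᵀ. The latter has operator norm at most √τ, which gives the second bound. For the third, ‖Q₀(C+τI)Q₀‖ ≤ 2τ implies Q₀ ⪯ 2τ(C+τI)⁻¹, so Tr(Q₀C) ≤ 2τd(τ). ∎

## 6. Few patches remove it

### Proof of Theorem 2

Condition on the success of Fact B.

**The initial scores are accurate.** We use Bernstein's inequality in Hilbert space [17, Theorem 3.4]. If X_i are independent and centered, ‖X_i‖ ≤ B and Σ𝔼‖X_i‖² ≤ v, then

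$$\mathbb P\Big(\Big\|\sum_iX_i\Big\|\ge s\Big)\le2\exp\Big(-\frac{s^2}{2v+2Bs/3}\Big).$$

Fix x with r₀(x) ≠ 0 and put s = θ‖r₀(x)‖. After step 3, z(x) − Zr₀(x) is the sum of

$$X_i=(q_i/p_i-1)\,\zeta_i\langle\phi_i,r_0(x)\rangle$$

over the indices with 0 < p_i < 1. Indices with p_i = 0 have ζ_i = 0, and those with p_i = 1 cause no error.

By the AM–GM inequality, p_i ≥ 2L‖ζ_i‖‖r₀(x_i)‖/θ. Since ⟨φ_i, r₀(x)⟩ = ⟨r₀(x_i), r₀(x)⟩, this gives ‖X_i‖ ≤ s/(2L). From p_i ≥ Lτ‖ζ_i‖²/θ² we get

$$\sum_i\mathbb E\|X_i\|^2\le\frac{\theta^2}{L\tau}\|r_0(x)\|_C^2\le\frac{s^2}{L}.$$

The deviation probability is thus at most 2e^{−3L/7} ≤ δ/A. Arms with r₀(x) = 0 have z(x) = 0. So with probability 1 − δ, on entering the loop,

$$\|z(x)-Zr(x)\|\le\theta\|r_0(x)\|\qquad\text{for every }x\in\mathcal A.\tag{8}$$

**They stay accurate.** An insertion replaces r(x′) by r(x′) − ⟨u, φ(x′)⟩u. The update of z(x′) uses the exact vector Zu, so z(x′) − Zr(x′) does not change. Hence (8) holds throughout, even though the inserted arms depend on the sample.

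**The loop is short.** By (8), a selected arm has ‖Zr(x)‖ > θ‖r₀(x)‖ ≥ θ‖r(x)‖. Thus ‖Zu‖ > θ. The successive vectors u are orthonormal and orthogonal to V₀. By (7), their number is at most

$$\|ZQ_0\|_F^2/\theta^2\le169\,\tau d_{\rm eff}/\varepsilon^2.\tag{9}$$

**The output is accurate.** On exit, (8) and (3) give ‖Zr(x)‖ ≤ 3θ‖r₀(x)‖ ≤ 3θ√(1+τ)σ(x) for every arm. By (6), the covariance error is at most (6θ√(1+τ) + 6τ)σσ′ ≤ 13θσσ′ = εσσ′.

**Cost.** By (7), Σp_i ≤ L(τd_eff/θ² + 2d(τ)) = O(m). Since 𝔼exp(Σq_i) ≤ exp(2Σp_i), with probability 1 − δ we have Σq_i ≤ 2Σp_i + log(1/δ) = O(m).

Store the coordinates of Pφ(x), for all arms, in an orthonormal basis of V. Then

$$\langle r(x),r(x')\rangle=\mathrm k(x,x')/\lambda-\langle P\phi(x),P\phi(x')\rangle$$

costs one kernel evaluation and O(m) time. The initial coordinates, the vectors ζ_i and step 3 therefore cost O(Am) evaluations and O((A+t)m²) time.

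An insertion computes the new coordinate ⟨u, φ(x′)⟩ = ⟨r(x), r(x′)⟩/‖r(x)‖ of every arm. It then forms Zu = Σζ_i⟨u, φ_i⟩ and updates the scores. This takes A evaluations and O((A+t)m) time, and there are O(m) insertions.

The bounds for the two choices of τ follow from d(τ) ≤ d_eff/τ and from (1). ∎

### Upper bounds in Theorem 1

*Pulled arms.* Apply Fact A with τ = ε²/9, then (5) and (1).

*Arbitrary arms.* Take 𝒮₀ from Fact A with τ = τ⋆/13, and run step 4 from the exact scores z(x) = Zr₀(x). Then (8) holds trivially, so the output is ε-accurate. By (9), its size is O(Δ(τ⋆/13)) + 13τ⋆Δ(1)/ε² = O(Δ(τ⋆)).

*Features.* Take the eigenvectors of C with eigenvalue above ε. There are at most 2d(ε) of them, and M̃ ⪯ M ⪯ (1+ε)M̃. ∎

## 7. No smaller dictionary

In this section λ = 1 and the kernel is linear, so arms are vectors.

### The star

Let e₀,…,e_N be orthonormal, let ē = N^{−1/2}Σ_{j≥1}e_j, and let 0 < ν ≤ ¼. Pull the *hub* e₀ once. Also pull once each *spoke*

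$$s_j=e_0/\sqrt N+\sqrt\nu\,e_j,\qquad j=1,\dots,N.$$

The plane spanned by e₀ and ē is invariant under C, and C = νI on its orthogonal complement. On this plane,

$$M=\begin{pmatrix}3&\sqrt\nu\\ \sqrt\nu&1+\nu\end{pmatrix}.$$

Consequently,

$$e_0^\top M^{-1}\bar e=-\frac{\sqrt\nu}{3+2\nu},\qquad e_0^\top M^{-1}e_j=-\frac{\sqrt{\nu/N}}{3+2\nu}.\tag{10}$$

The unpulled arms are pairs of *probes* e₀ ± v, where v is a unit vector orthogonal to e₀. A probe has σ² ≤ 2. Subtracting the accuracy conditions for the two probes shows that ε-accuracy forces

$$\big|e_0^\top(\widetilde M^{-1}-M^{-1})v\big|\le\varepsilon.\tag{11}$$

**Lemma 6.** Let Nν ≤ ¼. If a dictionary of pulled arms contains at most N/2 spokes, then

$$|e_0^\top(\widetilde M^{-1}-M^{-1})\bar e|\ge\sqrt\nu/7.$$

*Proof.* Let J index the chosen spokes. Put p = |J|/N ≤ ½ and E = e₀ᵀM̃⁻¹ē. If J is empty, then ē ⊥ V and E = 0, so (10) suffices.

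Otherwise put ē_J = |J|^{−1/2}Σ_{j∈J}e_j, so that ⟨ē, ē_J⟩ = √p. Let W be the span of the differences e_j − e_{j′} with j, j′ ∈ J. It lies in V, is invariant under C, and is orthogonal to e₀ and ē. It therefore does not affect E.

*The hub is chosen.* Then V = W ⊕ span(e₀, ē_J). On the second summand,

$$\widetilde M=\begin{pmatrix}3&\sqrt{\nu p}\\ \sqrt{\nu p}&1+\nu\end{pmatrix},\qquad\text{so}\qquad |E|=\frac{p\sqrt\nu}{3+3\nu-\nu p}\le\frac{\sqrt\nu}{2(3+2\nu)} .$$

By (10), the discrepancy is at least √ν/(6+4ν) ≥ √ν/7.

*The hub is not chosen.* Then V = W ⊕ span(g), where g = e₀ + √(ν/p) ē_J. We have ⟨g, e₀⟩ = 1, ⟨g, ē⟩ = √ν and ‖g‖² ≤ 1 + Nν ≤ 5/4. The entries of C and g are nonnegative, so χ := gᵀCg/‖g‖² ≥ 2/‖g‖² ≥ 8/5. Hence

$$|E|=\frac{\chi}{1+\chi}\cdot\frac{\sqrt\nu}{\|g\|^2}\ge\frac{32}{65}\sqrt\nu .$$

By (10), the discrepancy is at least (32/65 − 1/3)√ν > √ν/7. ∎

With the hub, the sparse GP underestimates the magnitude of this covariance. With spokes alone, it overestimates it. The dictionary consisting of the hub alone has residual ν, so the square root in (5) is tight.

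### Lower bounds in Theorem 1

First pull ⌊Δ(1)⌋ orthonormal arms once each. This instance obeys Δ, and an arm missing from the dictionary has σ̃² = 1 and σ² = ½. Therefore

$$m_{\rm pull}\ge m_{\rm arm}\ge\Delta(1)/2.\tag{12}$$

Now take n = ⌊Δ(1)/2⌋ ≥ Δ(1)/4 mutually orthogonal stars. Each arm lies in one star, so both M and M̃ are block diagonal.

In one star, the compression of C to span(e₁,…,e_N) is νI. By interlacing, at most one of its N + 1 eigenvalues exceeds ν. Hence d(τ) ≤ n + nN min{1, ν/τ}. By (1), **the instance obeys Δ whenever nN ≤ Δ(ν)/2.**

*Pulled arms.* Take ν = 64ε² and N = ⌊Δ(ν)/(16n)⌋, with probes e₀ ± ē in each star. By (1), Δ(ν) ≥ Δ(ε²)/64. If N = 0, then Δ(ν) < 8Δ(1) and (12) suffices.

Otherwise Δ(ν)/32 ≤ nN ≤ Δ(ν)/16, and Nν ≤ Δ(1)/(16n) ≤ ¼. Since √ν/7 > ε, Lemma 6 and (11) force more than N/2 spokes from every star. So m_pull ≥ Δ(ν)/64.

*Arbitrary arms.* Take ν = τ⋆ and N = ⌊ν/(25ε²)⌋, with probes e₀ ± e_j for all j ≥ 1 in each star. If N = 0, then Δ(τ⋆) < 25Δ(1) and (12) suffices. Otherwise Δ(τ⋆)/200 ≤ nN ≤ Δ(τ⋆)/50.

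Every arm, pulled or not, involves at most one e_j with j ≥ 1. A dictionary of fewer than nN arms thus leaves some e_j orthogonal to V. For this j we have M̃⁻¹e_j = e_j, so e₀ᵀM̃⁻¹e_j = 0. But (10) gives |e₀ᵀM⁻¹e_j| ≥ 5ε/(3+2ν) > ε, contradicting (11). So m_arm ≥ Δ(τ⋆)/200.

*Features.* Take ν = 2ε and pull N = ⌊Δ(ν)⌋ orthogonal arms √ν e_j once each. This instance obeys Δ by (1). If dim V = m, then I − M̃⁻¹ is positive semidefinite, with rank at most m and norm at most ν/(1+ν). Summing the accuracy conditions over the arms gives

$$N-\frac{m\nu}{1+\nu}\le\sum_je_j^\top\widetilde M^{-1}e_j\le\frac{N(1+\varepsilon)}{1+\nu}.$$

So m ≥ N/2 ≥ Δ(ε)/8. ∎

### Proof of Theorem 3

(a) Take one star with ν = 64ε² and N = ⌊1/(4ν)⌋ ≥ 1/(512ε²). Add the probes h(e₀ ± ē), with 0 < h ≤ ε, and pull each once. Then d_eff ≤ 1 + Nν + 4h² ≤ 2.

Rescaling a test point does not change its ratio σ̃²/σ², and the two new pulls change C by O(h²). There are finitely many dictionaries with no probe and at most N/2 spokes. By Lemma 6, each violates (11) strictly in the limit h → 0. Fix h so small that they all still do.

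An accurate dictionary must now contain a probe or more than N/2 spokes. The first event has probability at most 4q̄h². The expected dictionary size is at most q̄d_eff ≤ 2q̄, so the second has probability at most 4q̄/N. Both are O(q̄ε²).

(b) Let N = ⌊D/(8ε)⌋ ≤ t/8 and K = diag(4εI_N, t⁻¹I_{t−N}). For j ≤ N < i, obtain K^{ij} from K by setting the entries (i,j) and (j,i) to √(4ε/t). All these matrices are positive semidefinite and have d_eff ≤ Tr K ≤ D.

The values of σ²(x_i) under K and K^{ij} are

$$\frac{t^{-1}}{1+t^{-1}}\qquad\text{and}\qquad\frac{t^{-1}}{1+t^{-1}+4\varepsilon}.$$

No number approximates both to a factor 1 ± ε, because 4(1−ε) > 2(1+t⁻¹). A run that is correct on K and never reads the changed entry is therefore wrong on K^{ij}. So on input K, the algorithm reads that entry with probability at least 1/3. Summing over the N(t−N) pairs proves the claim. ∎

## 8. Nearly the regret bound of exact GP-UCB

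The patching step targets the variance because the prediction error of the sparse mean is already accurate to second order. Indeed φ − Cb = w + b with w ⊥ b, so (2) gives

$$\|\phi-Cb\|^2+\|b\|_C^2=\|w\|^2+\|b\|_M^2\le(1+\tau)\sigma^2.\tag{13}$$

For a fixed design and a fixed V, under the GP prior with noise variance λ, the left side is the mean squared error of μ̃(x) divided by λ. Thus the true error exceeds the optimum by a factor of at most 1 + τ, while the reported variance can be off by order √τ. Correcting the variance gives the following bandit guarantee.

Assume ‖f‖ ≤ F, k(x,x) ≤ κ², and y_t = f(x_t) + η_t with conditionally ξ-sub-Gaussian noise. Let R_T = Σ_{t≤T}(max f − f(x_t)) and α = (1+ε)/(1−ε). Define

$$G_t=\log\det(I+K_t/\lambda),\qquad \beta_t=\xi\sqrt{G_t+2\log(1/\delta)}+\sqrt\lambda F,$$

$$\widetilde G_t=\sum_{s\le t}\log\Big(1+\frac{\widetilde\sigma_{s-1}^2(x_s)}{1-\varepsilon}\Big),\qquad \widetilde\beta_t=\sqrt\alpha\Big(\xi\sqrt{\widetilde G_t+2\log(1/\delta)}+\sqrt\lambda F\Big).$$

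**Corollary 7.** Start from the empty dictionary and pull x_{t+1} ∈ argmax(μ̃_t + β̃_tσ̃_t). After each pull, rebuild the dictionary by Sample-and-Patch with τ = ε/13 and confidence δ/T. With probability at least 1 − 4δ, every dictionary has size Õ(1 + d_eff/ε), and

$$R_T\le\alpha^{3/2}\cdot2\beta_T\sqrt{(1+\kappa^2/\lambda)\,T\,G_T}.$$

For small ε, this is 1 + O(ε) times the bound that the same standard argument gives for exact GP-UCB.

*Proof.* Let S_t = Σ_{i≤t}φ_iη_i. By [18, Theorem 1], with probability 1 − δ, for all t,

$$\|S_t\|_{M_t^{-1}}\le\xi\sqrt{G_t+2\log(1/\delta)}.$$

Assume this event and the conclusion of Theorem 2 at every step. We have

$$\widetilde\mu_t(x)-f(x)=b^\top S_t-\sqrt\lambda\,\langle\phi-Cb,f\rangle .$$

By (2) and (13), its absolute value is at most √(1+ε) β_tσ_t(x).

Since G_t = Σ_{s≤t} log(1 + σ²_{s−1}(x_s)), accuracy gives G_t ≤ G̃_t ≤ αG_t. Hence

$$\sqrt{1+\varepsilon}\,\beta_t\sigma_t(x)\le\widetilde\beta_t\widetilde\sigma_t(x)\le\alpha^{3/2}\beta_t\sigma_t(x).$$

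The confidence intervals are therefore valid, and optimism gives R_T ≤ 2α^{3/2}β_T Σ_tσ_{t−1}(x_t). Conclude by Cauchy–Schwarz and the inequality σ² ≤ (1+κ²/λ) log(1+σ²). ∎

**Scope.** At constant ε the three rates of Theorem 1 coincide, and Corollary 7 does not improve the order of the regret in T. The lower bounds use linear kernels in high dimension and prescribed pulls; we do not claim that BKB generates those pulls. The exact rates for a fixed stationary kernel in fixed dimension are not determined here.
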